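\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\betah}{\hat{\beta}}
\newcommand{\lo}{b_{\mathrm{lo}}}
\newcommand{\hi}{b_{\mathrm{hi}}}

\title{\Large The $k$ most influential observations in equivariant
Passing--Bablok regression:\\ quasilinear time for fixed $k$, and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The equivariant Passing--Bablok slope, together with an influence
score for each single observation, can be computed in $\Oh(n\log n)$ expected
time. Such scores do not reveal how observations act jointly. We study how far
quasilinear time extends to joint influence. First, we show that the $k$
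observations whose removal raises or lowers the slope the most can be found
exactly in $k^{\Oh(k)}n\log n$ expected time, for arbitrary data including ties.
For every fixed $k$, computing the largest such slope requires
$\Omega(n\log n)$ steps in an algebraic computation tree. Second, we show that
the result does not extend to the removal of $k$ specimens with replicated
measurements. That problem is W[1]-hard, both when every specimen is measured
exactly twice and when the replicates of each specimen are identical but vary in
number. It therefore has no algorithm with running time $f(k)n^{\Oh(1)}$ unless
$\mathrm{FPT}=\mathrm{W}[1]$. Our algorithm also shows that partial vertex cover
on permutation graphs is fixed-parameter tractable in the number of chosen
vertices.
\end{abstract}

\clearpage

\section{Introduction}

The regression method of \citet{passing1983} is widely used to decide whether two
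clinical assays agree. Its equivariant version (ePB), due to \citet{bablok1988},
estimates the slope by the median of the absolute slopes of all pairs of
observations \citep{dufey2020}. \citet{raymaekers2022} showed that this median
can be found in $\Oh(n\log n)$ expected time. Within the same time they compute a
score for the influence of each single observation. In their clinical example the
scores point to a whole group of influential observations, which raises the
question of how much the slope can change when several observations are removed
together.

For least squares this question is classical \citep{belsley1980} and has recently
received much attention. \citet{broderick2020} approximate the most influential
set of $k$ observations by adding up individual scores, and \citet{hu2024} show
how such heuristics can fail. \citet{moitra2023} give algorithms and hardness
results for auditing least squares under fractional removal. The closest
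statistical work is by \citet{konrad2026}, who find the most influential set
exactly whenever the effect of a removal is a ratio of two additive functions of
the removed set. This covers a univariate least squares coefficient with fixed
residualized inputs. A median of pairwise slopes has no such form. To our
knowledge, no exact method for it has been given other than trying all
$\binom nk$ subsets.

We show that for every fixed $k$ the exact answer costs no more, up to a constant
factor, than the fit itself. The most influential set of $k$ observations can be
found in $k^{\Oh(k)}n\log n$ expected time. We then prove lower bounds that limit
this extension. The extreme slope cannot be computed in $o(n\log n)$ steps by an
algebraic computation tree. More importantly, assays are often compared on
specimens that are measured repeatedly \citep{baumdicker2020}, and then it is
natural to remove whole specimens. We prove that this problem is W[1]-hard, even
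for duplicate measurements.

The combinatorial core of our problem is \emph{partial vertex cover}: choose $k$
vertices of a graph that touch as many edges as possible. It is W[1]-hard on
general graphs \citep{guo2007}. It is fixed-parameter tractable, that is, solvable
in time $f(k)n^{\Oh(1)}$, on bipartite and minor-free graphs \citep{amini2011} and
on graphs of bounded degeneracy or bounded closure \citep{koana2022}. The graphs
arising from ePB regression are the permutation graphs. They belong to none of
these classes, and we know of no earlier fixed-parameter algorithm for them.
\citet{guillemot2014} find a fixed pattern in a permutation in linear time.
However, their problem becomes W[1]-hard when each entry of the pattern must come
from a prescribed class of points, so one cannot simply guess the pattern and the
scores of an optimal set. The new ingredient that overcomes this is a splicing
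argument, Proposition~\ref{prop:splice}.

Section~\ref{sec:method} defines the problem and develops the algorithm.
Section~\ref{sec:lower} contains the lower bounds and
Section~\ref{sec:conclusion} some closing remarks. Proofs that are not given in
the text are in the supplementary material.

\section{Methodology}\label{sec:method}

\subsection{Most influential sets}

Let $D$ be a sample of $n$ observations $(x_i,y_i)$. No statistical model is
assumed, and arithmetic operations have unit cost. Two observations that do not
coincide have the absolute slope
$|s_{ij}|=|y_j-y_i|/|x_j-x_i|\in[0,\infty]$. Coinciding observations have no
slope. If there are $K$ slopes, then $\betah$ is the
$(\lfloor K/2\rfloor+1)$th smallest of them. These are the conventions of
\citet{raymaekers2022}.

Write $\betah_{-S}$ for the estimate after a set $S$ of observations has been
removed. We want to compute
\[
B_k^+=\max_{|S|=k}\betah_{-S}\qquad\text{and}\qquad
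B_k^-=\min_{|S|=k}\betah_{-S}.
\]
To make $\betah_{-S}$ well defined, we assume that no point occurs $n-k$ or more
times. Our main result is the following.

\begin{proposition}\label{prop:main}
For every $k\ge1$ and every such sample, $B_k^+$ and $B_k^-$ can be computed,
together with sets that attain them, in $k^{\Oh(k)}n\log n$ expected time and
$k^{\Oh(1)}n$ space. The output is always exact.
\end{proposition}

Fix a threshold $b>0$. Put $\tau_{ij}=1$ if $|s_{ij}|\ge b$, put $\tau_{ij}=-1$
if $|s_{ij}|<b$, and put $\tau_{ij}=0$ if the two observations coincide. Let
$T(A)$ be the sum of $\tau_{ij}$ over the unordered pairs in a set $A$, and call
$t_i=\sum_{j\ne i}\tau_{ij}$ the \emph{score} of $i$. At $b=\betah$ this is the
influence score of \citet{raymaekers2022}, apart from scaling and the treatment of
slopes equal to $b$. By the definition of the median,
\begin{equation}\label{eq:basic}
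\betah_{-S}\ge b\iff T(D\setminus S)\ge0,\qquad\text{where}\quad
T(D\setminus S)=T(D)-\sum_{i\in S}t_i+T(S).
\end{equation}
The scores do not account for the interaction term $T(S)$. On the four corners of
an axis-parallel square, for example, all scores are equal, while removing two
corners can leave the slope $0$, $1$ or $\infty$.

\subsection{Most influential sets in quasilinear time}

We first solve a weighted selection problem for points without ties. We then
reduce the maximization of Equation~\ref{eq:basic} to it, and finally search over
$b$.

\subsubsection{The base algorithm}\label{sec:base}

Let $P$ be a set of $n$ points in the $(u,v)$-plane with distinct $u$-coordinates
and distinct $v$-coordinates, given in both sorted orders. Write $p\prec q$ if $p$
is smaller than $q$ in both coordinates. Two points are \emph{concordant} if
$p\prec q$ or $q\prec p$, and \emph{discordant} otherwise. A set is
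\emph{increasing} if all its pairs are concordant and \emph{decreasing} if all are
discordant. Each point has an integer weight $w_p$. We maximize
\[
F(S)=w(S)-2e(S)\qquad\text{subject to }|S|=k,
\]
where $w(S)$ is the total weight of $S$ and $e(S)$ is its number of discordant
pairs.

A standard exchange argument leaves only few different weights. Let $W$ be the
$k$th largest weight. A point of $S$ with weight below $W-2(k-1)$ can be replaced
by one of the $k$ heaviest points, and this strictly increases $F$. We therefore
discard all such points. Fewer than $3k$ distinct weights remain, since at most
$2k-1$ of them lie in $[W-2k+2,W]$ and at most $k-1$ exceed $W$. The number of
remaining points can still be $n$.

The algorithm branches on descriptions of partial solutions. A \emph{template} of
length $j$ consists of two linear orders on $\{1,\dots,j\}$ and of decreasing sets
$C_1,\dots,C_j\subseteq P$, on each of which the weight is constant. A
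\emph{realization} is a tuple $X\in C_1\times\dots\times C_j$ of distinct points
whose $u$-order and $v$-order are the two prescribed orders. All realizations have
the same value of $F$.

A \emph{slot} is one of the $(j+1)^2$ ways to insert a new index into both orders.
For a slot and a weight $\omega$, the \emph{extension set} $Q$ consists of all
points $q$ of weight $\omega$ for which some realization $X$ makes $(X,q)$
strictly ordered as the slot prescribes. We call $X$ a \emph{witness} for $q$.
Adding $q$ to its witness increases $F$ by the \emph{gain} $\omega-2\delta$, where
$\delta$ is the number of indices that the slot makes discordant with the new one.

\begin{proposition}\label{prop:extend}
For a template of length $j<k$, a slot and a weight, the extension set and a
witness for each of its points can be computed in $k^{\Oh(1)}n$ time.
\end{proposition}

The proof uses the fact that realizations are closed under a coordinatewise
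maximum. Constraints of this kind were studied by \citet{jeavons1995}, and
\citet{guillemot2014} use a related closure property for patterns on monotone
sequences.

The difficulty is that an extension set need not be a union of few decreasing
sets. In that case it contains a long increasing sequence. The points of this
sequence have different witnesses, and no single witness needs to fit all of them.
The next proposition shows that two witnesses can nevertheless be spliced so that
every point of the sequence earns the full gain.

\begin{proposition}\label{prop:splice}
Let $q_1\prec\dots\prec q_r$ lie in an extension set with gain $g$ of a template
of length $j$. Let $X$ be a witness for $q_1$ and $X'$ a witness for $q_r$. In
$\Oh(j)$ time one can choose $Z_a\in\{X_a,X'_a\}$ for $a=1,\dots,j$ such that
$Z_1,\dots,Z_j,q_1,\dots,q_r$ are distinct and
\[
F(\{Z_1,\dots,Z_j,q_1,\dots,q_r\})\ge F(X)+rg .
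\]
\end{proposition}

The algorithm starts from the empty template. At a template of length $j<k$ it
does the following for every slot and every remaining weight.
\begin{enumerate}
\item Compute the extension set $Q$.
\item If $Q$ contains an increasing set of $k-j$ points, record the set of $k$
points given by Proposition~\ref{prop:splice}.
\item Otherwise partition $Q$ into at most $k-j-1$ decreasing sets. Recurse on
each template obtained by taking one of them as $C_{j+1}$ and extending the orders
by the slot.
\end{enumerate}
It returns the best recorded set. Stopping in step 2 loses nothing. If an optimal
set is listed greedily, then no later point gains more than the current one, and
step 2 achieves that gain with all $k-j$ remaining points.

\begin{proposition}\label{prop:base}
The base algorithm is deterministic and maximizes $F$ over all sets of $k$ points
in $k^{\Oh(k)}n$ time and $k^{\Oh(1)}n$ space.
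\end{proposition}

The discordant pairs form the edges of a permutation graph, whose degrees can be
counted by merge sort. If $w_p$ is twice the degree of $p$, then $F(S)$ is twice
the number of edges touched by $S$. This gives the following corollary.

\begin{corollary}
Partial vertex cover with $k$ vertices on a permutation graph, given by its
permutation, can be solved in $k^{\Oh(k)}n+\Oh(n\log n)$ time. Equivalently, this
time suffices to find the $k$ observations whose removal maximizes Kendall's
$\tau$ in a sample without ties.
\end{corollary}

\subsubsection{Treatment of ties}\label{sec:ties}

For $0<b<\infty$ we use the coordinates $u=y+bx$ and $v=y-bx$ of
\citet{dufey2020}. We order the distinct points of $D$ lexicographically by
$(u,v)$ and by $(v,u)$. For $b=\infty$ we order them by $(x,y)$ and by $(-x,y)$.
In either case the two orders obey the following rule.
\begin{equation}\label{eq:rule}
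\begin{aligned}
&\text{If }|s_{ij}|\ge b,\text{ both orders compare $i$ and $j$ by }y.\\
&\text{If }|s_{ij}|<b,\text{ the first compares them by $x$ and the second by }-x.
\end{aligned}
\end{equation}
Thus two distinct points are concordant exactly when $\tau_{ij}=1$.

Coinciding observations are handled through the weights. We place the copies of a
point consecutively and in the same order in both lists, and give the $c$th copy
the weight $-t_i-(c-1)$. The ranks in the two lists define $P$. If $S$ contains
$r$ copies of a point, treating them as concordant adds $\binom r2$ to $T(S)$. The
modified weights subtract at least $\binom r2$, and exactly this amount for the
first $r$ copies. Hence
\[
F(S)+\binom k2\le-\sum_{i\in S}t_i+T(S),
\]
with equality when $S$ uses the first copies of every point. The right side does
not depend on which copies are used. Every maximizer of $F$ therefore maximizes
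$T(D\setminus S)$. To minimize $T(D\setminus S)$, we reverse the second order and
negate the scores before inserting the copies.

\subsubsection{Search over the threshold}

By Equation~\ref{eq:basic} we can now decide whether $B_k^+\ge b$ and whether
$B_k^-\ge b$. Removing $k$ observations removes at most $kn$ slopes, so both
numbers lie within $kn$ ranks of $\betah$, and a binary search over these slopes
finds them. Sorting the data again at every step would cost an extra factor
$\log n$. We avoid this because only $\Oh(kn)$ pairs change their order within the
search range. The details, which complete the proof of
Proposition~\ref{prop:main}, are in the supplementary material.

\section{Lower bounds}\label{sec:lower}

\subsection{Dependence on the sample size}

\citet{cole1989} proved an $\Omega(n\log n)$ bound for slope selection by a
reduction from element distinctness, and \citet{thiessen2021} adapted it to the
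median slope. A short argument of the same kind applies here.

\begin{proposition}\label{prop:nlogn}
Fix $k\ge1$ and let $n=4m+k$. Every algebraic computation tree that decides
whether $B_k^+>1$ for samples of $n$ distinct points has depth $\Omega(n\log n)$.
\end{proposition}

\subsection{Replicated measurements}

Suppose now that the observations are partitioned into \emph{specimens}. The
\emph{specimen removal problem} asks whether one can remove $k$ specimens, with
all their observations, so that the ePB slope of the remaining observations is at
least $1$. As before, $n$ counts observations.

\begin{proposition}\label{prop:hard}
The specimen removal problem with integer data is W[1]-hard with parameter $k$
under either of the following restrictions.
\begin{enumerate}
\item Every specimen consists of exactly two observations.
\item The observations of each specimen coincide. Their number may vary between
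specimens.
\end{enumerate}
In particular, unless $\mathrm{FPT}=\mathrm{W}[1]$, neither case can be solved in
time $f(k)n^{\Oh(1)}$ for a computable function $f$.
\end{proposition}

The two cases defeat different parts of the algorithm. In the first, a specimen
occupies two places in the plane, and splicing is no longer available. In the
second, a specimen is still a single point, but it carries a case weight, and the
exchange argument no longer leaves a bounded number of weights.

Both reductions use the fact that scores can be prescribed almost freely by adding
observations. We take $b=1$ and call a sample \emph{generic} if any two
observations either coincide or differ in both $u$ and $v$. For such a sample
$\tau_{ij}=\sgn((u_i-u_j)(v_i-v_j))$.

\begin{proposition}\label{prop:pad}
Let $C$ be a generic sample of $n_0$ observations at $\nu$ distinct points, with
scores $t_i^C$. Let $w_i>n_0$ be integers that are equal on coinciding
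observations and satisfy $w_i\equiv t_i^C\pmod 2$. Put $W=\max_iw_i$ and
$\Delta=W-\min_iw_i$. Let $\theta\le w(C)+T(C)$ be an integer. In time polynomial
in $n_0+W+|\theta|$ one can add an even number of observations to obtain a generic
sample $D$ in which
\begin{enumerate}
\item every $i\in C$ has score $-w_i$;
\item $T(D)+\theta\in\{0,1\}$;
\item every added observation has score at least
$-\Oh(\nu(\Delta+n_0)+\sqrt W)$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For ePB regression, the exact worst-case effect of removing any fixed number of
observations can be computed in $\Oh(n\log n)$ expected time, like the estimate
and its single-observation scores. For specimens with replicates, no polynomial
running time with an exponent independent of $k$ is possible unless
$\mathrm{FPT}=\mathrm{W}[1]$. These are worst-case statements. We have neither
optimized the factor $k^{\Oh(k)}$ nor implemented the algorithm, and we make no
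claim about its speed on clinical data. It would be useful to know how large the
search tree becomes under the usual measurement error model.

\clearpage
\appendix
\section*{Supplementary material}

\subsection*{Proof of Proposition~\ref{prop:extend}}

The case $j=0$ is trivial. Otherwise, number the points of each $C_a$ by
increasing $u$, which is also by decreasing $v$. Identify a tuple $X$ with its
vector $\xi$ of positions. A requirement $u(X_a)<u(X_c)$ has the form
$\xi_c\ge f(\xi_a)$, and a requirement $v(X_a)<v(X_c)$ has the form
$\xi_a\ge f(\xi_c)$. Each such $f$ is nondecreasing, with a value past the end of
the list when the requirement cannot be met. Merging the sorted lists tabulates
all these functions in $\Oh(j^2n)$ time. Because they are nondecreasing, the
coordinatewise maximum of two realizations is again a realization.

Start from a vector of lower bounds. While some requirement $\xi_c\ge f(\xi_a)$
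fails, raise $\xi_c$ to $f(\xi_a)$. Every realization above the initial vector
stays above the current one. So the process either runs off a list, in which case
there is no such realization, or stops at the least one.

Let $R(a,i)$ be the least realization with $\xi_a\ge i$, if it exists. We obtain
$R(a,i+1)$ by continuing the process from $R(a,i)$ with the new lower bound. For
fixed $a$ there are $\Oh(jn)$ raises in total, each found in $\Oh(j^2)$ time. All
$R(a,i)$ are thus computed in $\Oh(j^4n)$ time.

For a point $q$, the slot prescribes on which side of $q$ the point $X_a$ lies in
each coordinate. This confines $\xi_a$ to an interval $[l_a,h_a]$, possibly empty.
Merging finds these intervals for all $q$ in $\Oh(jn)$ time. A realization with
$\xi\ge l$ exists exactly when all $R(a,l_a)$ exist, and the least one is then
their coordinatewise maximum. Hence $q$ has a witness exactly when this maximum
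exists and is at most $h$, and the maximum is then a witness. The test takes
$\Oh(j^2)$ time per point. \qed

\subsection*{Proof of Proposition~\ref{prop:splice}}

Draw $u$ horizontally and $v$ vertically. The slot divides the indices into four
groups SW, NE, NW and SE, according to their position relative to the new index.
Choose
\[
Z_a=\begin{cases}
X_a&\text{if }a\in\mathrm{SW},\\
X'_a&\text{if }a\in\mathrm{NE},\\
\text{the rightmost of }X_a,X'_a&\text{if }a\in\mathrm{NW},\\
\text{the leftmost of }X_a,X'_a&\text{if }a\in\mathrm{SE}.
\end{cases}
\]
Both candidates lie in the decreasing set $C_a$. For $a\in\mathrm{NW}$ the point
$Z_a$ therefore has the larger of their $u$-coordinates and the smaller of their
$v$-coordinates. For $a\in\mathrm{SE}$ the opposite holds.

We claim that indices which are concordant in the template remain concordant in
$Z$. Within a group both orders are preserved, because strict inequalities that
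hold in $X$ and in $X'$ also hold between maxima and between minima. For
$a\in\mathrm{SW}$ we have $Z_a\prec q_1$, and for $a\in\mathrm{NE}$ we have
$q_r\prec Z_a$. This settles the pairs between SW and NE. Pairs between NW and SE
are discordant in the template, so there is nothing to check for them.

Now let $c\in\mathrm{NW}$. Since $X_c$ is northwest of $q_1$ and $X'_c$ is
northwest of $q_r$,
\[
u(Z_c)<u(q_r)\qquad\text{and}\qquad v(Z_c)>v(q_1).
\]
If $a\in\mathrm{SW}$ is concordant with $c$, then $a$ precedes $c$ in both orders,
and
\[
u(Z_a)=u(X_a)<u(X_c)\le u(Z_c),\qquad v(Z_a)<v(q_1)<v(Z_c).
\]
If $a\in\mathrm{NE}$ is concordant with $c$, then $c$ precedes $a$ in both orders,
and
\[
u(Z_c)<u(q_r)<u(Z_a),\qquad v(Z_c)\le v(X'_c)<v(X'_a)=v(Z_a).
\]
Exchanging $u$ and $v$ treats $c\in\mathrm{SE}$. This proves the claim.

Next, all the points are distinct. Within a group this follows from the strict
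orders. The SW points precede all $q_i$, and the NE points follow all $q_i$. Each
NW point is strictly northwest of some $q_i$, and each SE point is strictly
southeast of some $q_i$. Such a point is discordant with a $q_i$, so it is not an
SW point, an NE point or one of $q_1,\dots,q_r$. Finally, no point is northwest of
one member of an increasing set and southeast of another.

The weights of $Z$ and $X$ agree, so the claim gives $F(Z)\ge F(X)$. The $q_i$ are
mutually concordant, and each can be discordant only with the
$\delta=|\mathrm{NW}|+|\mathrm{SE}|$ points of those two groups. Each therefore
adds at least $\omega-2\delta=g$. \qed

\subsection*{Proof of Proposition~\ref{prop:base}}

Every recorded set has $k$ points, so it suffices to show that one of them is
optimal. Let $S$ be optimal. None of its points was discarded. List them as
$p_1,\dots,p_k$, where $p_{j+1}$ maximizes
\[
g_j(p)=w_p-2\,\#\{a\le j: p_a\text{ is discordant with }p\}
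\]
over the points of $S$ not yet listed. Ignoring the discordant pairs among
$p_{j+1},\dots,p_k$ gives, for every $j<k$,
\begin{equation}\label{eq:greedy}
F(S)\le F(\{p_1,\dots,p_j\})+(k-j)\,g_j(p_{j+1}).
\end{equation}

Take the largest $j<k$ for which the algorithm visits a template realized by
$(p_1,\dots,p_j)$. The empty template shows that such a $j$ exists. Consider the
slot and the weight of $p_{j+1}$. The extension set contains $p_{j+1}$ and has
gain $g_j(p_{j+1})$. If $j=k-1$, step 2 applies because this set is nonempty. If
$j<k-1$, step 3 would visit a template realized by $(p_1,\dots,p_{j+1})$, so again
step 2 applies. By Proposition~\ref{prop:splice}, the value of the recorded set is
at least the right side of Equation~\ref{eq:greedy}. This set is therefore
optimal.

Steps 2 and 3 are carried out by patience sorting. Scan $Q$ by increasing $u$. Put
each point on the first pile whose last point is higher, and open a new pile if
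there is none. Each pile is decreasing. A point placed on a pile other than the
first follows, in the order $\prec$, the current last point of the previous pile.
If pile $k-j$ is opened, these links give an increasing set of $k-j$ points and we
stop. Otherwise the piles are the required partition. This takes $\Oh(kn)$ time.

A template has at most $k^2\cdot3k\cdot k$ children, and the depth is less than
$k$. By Proposition~\ref{prop:extend} each template costs $k^{\Oh(1)}n$ time. A
depth-first traversal gives the stated time and space. \qed

\subsection*{Proof of Proposition~\ref{prop:main}}

Count the $K$ slopes by sorting the data. Let $\lo$ and $\hi$ be the absolute
slopes of ranks $\lfloor K/2\rfloor+1-kn$ and $\lfloor K/2\rfloor+1+kn$, with
ranks truncated to $[1,K]$. The algorithm of \citet[Section~2.2]{raymaekers2022}
returns any order statistic of the absolute slopes exactly, ties included, in
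$\Oh(n\log n)$ expected time and $\Oh(n)$ space. We use it to compute $\lo$ and
$\hi$. This is our only use of randomness.

Removing $k$ observations removes at most $kn$ slopes, so
$\lo\le\betah_{-S}\le\hi$ for every $S$ of size $k$. If $\lo=\hi$, every set is
optimal. Otherwise, at most $2kn$ slopes lie in the open interval $(\lo,\hi)$.

Compute the two orders of the distinct points at $b=\hi$. The scores at $\hi$
follow in $\Oh(n\log n)$ time by counting, with merge sort, the observations
discordant with each point. The orders for a threshold just above $\lo$ are the
lexicographic orders by $(y+\lo x,\,x)$ and by $(y-\lo x,\,-x)$. By
rule~(\ref{eq:rule}), a pair is ordered differently at these two thresholds, in at
least one order, exactly when its absolute slope lies in $(\lo,\hi)$. Insertion
sort from one pair of orders to the other therefore lists all these pairs in
$\Oh(kn)$ time. We sort their slopes.

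Every $\betah_{-S}$ is $\lo$, $\hi$ or a listed slope. Call these values the
candidates. For a candidate $b>\lo$, insertion sort from the orders at $\hi$ gives
the orders at $b$ in $\Oh(kn)$ time, again by rule~(\ref{eq:rule}). One pass
through the listed pairs, with their multiplicities, updates the scores.
Section~\ref{sec:ties} and Proposition~\ref{prop:base} then give the maximum and
the minimum of $T(D\setminus S)$ in $k^{\Oh(k)}n$ time. By
Equation~\ref{eq:basic}, these decide whether $B_k^+\ge b$ and whether
$B_k^-\ge b$.

Binary search finds both numbers with $\Oh(\log n)$ such tests. A maximizer at
$b=B_k^+$ attains $B_k^+$. A minimizer at the candidate following $B_k^-$ attains
$B_k^-$. In the boundary cases $B_k^+=\lo$ and $B_k^-=\hi$, every set attains the
value. \qed

\subsection*{Proof of Proposition~\ref{prop:nlogn}}

By \citet{benor1983}, an algebraic computation tree that decides membership in a
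subset of $\mathbb R^m$ with $M$ connected components has depth
$\Omega(\log M)-\Oh(m)$. The set of $z\in(0,1)^m$ with distinct entries has $m!$
components, so it requires depth $\Omega(m\log m)$.

Given $z\in(0,1)^m$, put $(\pi_1,\dots,\pi_4)=(2,4,1,3)$. In the coordinates
$u=y+x$ and $v=y-x$, take the four blocks of points
\[
\bigl(cm+i,\ 2\pi_c+(-1)^cz_i\bigr),\qquad c=1,\dots,4,\quad i=1,\dots,m,
\]
and the $k$ outliers $(-j,10+j)$ for $j=1,\dots,k$. Give a pair the sign $+1$ if
$|s_{ij}|>1$, which means $(u_i-u_j)(v_i-v_j)>0$, and the sign $-1$ otherwise.
Then $\betah_{-S}>1$ exactly when the signs of the remaining pairs have a
nonnegative sum.

Every pair containing an outlier has sign $-1$. Exchanging a retained outlier for
a removed block point cannot lower the sum, so it is optimal to remove the
outliers. The signs between blocks cancel, since $\pi$ has three inversions among
its six pairs. Within the blocks, two indices $i<i'$ contribute $0$ in total if
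$z_i\ne z_{i'}$, and $-4$ otherwise. Thus $B_k^+>1$ exactly when the entries of
$z$ are distinct. Checking $z\in(0,1)^m$ and building the sample take $\Oh(n)$
operations. \qed

\subsection*{Proof of Proposition~\ref{prop:pad}}

For each distinct point $p$ of $C$, let $d_p=(t_p^C+w_p)/2$. This is an integer in
$[1,W]$. Put $z=\min_pd_p$ and $\rho=\sum_p(d_p-z)$, so that
$\rho\le\nu(\Delta+n_0)$.

A \emph{bracket} on an interval of the $u$-axis consists of two new observations.
Its upper point lies at the left end of the interval and above all of $C$. Its
lower point lies at the right end and below all of $C$. A bracket adds $-2$ to the
score of every observation of $C$ inside the interval, and $0$ to the others. We
use the following brackets, with all $u$-coordinates new and distinct.
\begin{itemize}
\item For each $p$, there are $d_p-z$ short intervals that contain $p$ and no
other point of $C$. Short intervals of different points are disjoint.
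\item There are $z$ long intervals that contain $C$ and all short intervals.
\item There are $\ell$ intervals that share a point and lie to the left of all
other intervals. The number $\ell$ is chosen below.
\end{itemize}
The score of $p$ becomes $t_p^C-2d_p=-w_p$, which is statement 1.

Let $A$ be the set of added observations and let $h=z+\rho+\ell$ be the number of
brackets. At first, arrange the upper points as an increasing set, and likewise
the lower points. The upper point of one bracket is concordant with the lower
point of another exactly when the second interval lies entirely to the left of the
first. If $J$ is the number of pairs of disjoint intervals, then
\[
T(A)=2\binom h2+J-(h^2-J)=2J-h,\qquad
J=J_0+\ell(z+\rho),\qquad 0\le J_0\le\binom\rho2 .
\]
Raising $\ell$ by one raises $T(A)$ by $2(z+\rho)-1\ge1$.

Put $R=w(C)+T(C)-\theta\ge0$. Take the least $\ell\ge0$ with $2J-h\ge R$, and let
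$E=\lfloor(2J-h-R)/2\rfloor$. If $\ell=0$, then $E\le\binom\rho2$. If $\ell>0$,
then $E\le z+\rho-1$. In both cases $E\le\binom h2$. The least $r$ with
$\binom r2\ge E$ thus satisfies $r\le h$ and $r=\Oh(\rho+\sqrt z)$. Permute the
heights of the first $r$ upper points to create exactly $E$ discordant pairs. No
other sign changes, and now $T(A)\in\{R,R+1\}$.

The signs between $A$ and $C$ sum to
$-\sum_{i\in C}(t_i^C+w_i)=-2T(C)-w(C)$. Hence $T(D)=T(A)-T(C)-w(C)$, which gives
statement 2. An added observation receives at least $h-1-2r$ from its own side, at
least $-h$ from the other side and at least $-n_0$ from $C$. This gives
statement 3. All numbers of brackets are polynomial in $n_0+W+|\theta|$. \qed

\subsection*{Proof of Proposition~\ref{prop:hard}}

In both parts we build a generic sample $C$ in the $(u,v)$-plane and enlarge it to
$D$ by Proposition~\ref{prop:pad}. Replacing the coordinates by their ranks among
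the distinct values and setting $x=u-v$ and $y=u+v$ gives integer data with the
same signs $\tau_{ij}$. For an added observation, let $w_i$ also denote minus its
score. We identify a set of specimens with the set of their observations. By
Equation~\ref{eq:basic},
\begin{equation}\label{eq:gap}
\begin{aligned}
w(S)+T(S)\ge\theta&\ \Longrightarrow\ \betah_{-S}\ge1,\\
w(S)+T(S)\le\theta-2&\ \Longrightarrow\ \betah_{-S}<1 .
\end{aligned}
\end{equation}

\paragraph{Part 1.}
We reduce from \emph{grid tiling with $\le$}. Its input consists of nonempty sets
$A_{ij}\subseteq\{1,\dots,N\}^2$ for $1\le i,j\le g$. It asks for pairs
$(a_{ij},c_{ij})\in A_{ij}$ with $a_{ij}\le a_{i+1,j}$ and $c_{ij}\le c_{i,j+1}$
wherever these are defined. This problem is W[1]-hard with parameter $g$
(\citealp{marx2014}; see also \citealp[Section~14.4]{cygan2015}). Put $k=g^2$. We
may assume that some $A_{ij}$ has more than one element.

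Create a specimen for every $(i,j,a,c)$ with $(a,c)\in A_{ij}$. Place all second
observations above and to the right of all first observations. Within these two
groups, order the observations lexicographically by the following keys.
\[
\begin{array}{lll}
&u\text{-order}&v\text{-order}\\\hline
\text{first observations}&(j,a,i,c)&(j,i,-a,-c)\\
\text{second observations}&(i,c,j,a)&(i,j,-c,-a)
\end{array}
\]
First observations with different $j$ are concordant, and those from the same cell
$(i,j)$ are discordant. Those of $(i,j,a,c)$ and $(i',j,a',c')$ with $i<i'$ are
concordant exactly when $a\le a'$. Second observations behave symmetrically. So
the observations of $k$ specimens are all concordant exactly when the specimens
form a solution of the tiling instance. In that case $T(S)=\binom{2k}2$, and
otherwise $T(S)\le\binom{2k}2-2$.

The number $n_0\ge2k+2$ of observations is even, so all scores in $C$ are odd. Let
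$\Lambda\ge n_0^2$ be odd. Apply Proposition~\ref{prop:pad} with all
$w_i=\Lambda$ and with $\theta=2k\Lambda+\binom{2k}2$. Its hypothesis holds
because $w(C)+T(C)-\theta\ge2\Lambda-n_0^2\ge0$. Pair the added observations into
specimens arbitrarily.

An added observation has $w_i\le\Oh(n_0^2+\sqrt\Lambda)$, which is less than
$\Lambda$ for a suitable $\Lambda=\Oh(n_0^2)$. A set of $k$ specimens that
includes an added one then has $w(S)+T(S)\le\theta-2$. By Equation~\ref{eq:gap},
the removal problem has a solution exactly when the tiling instance has one. The
reduction takes polynomial time.

\paragraph{Part 2.}
We reduce from the problem of finding a clique of size $g$ in a graph $H$ on
$\{1,\dots,N\}$, which is W[1]-hard with parameter $g$
\citep[Chapter~13]{cygan2015}. We use the usual encoding of a clique by a
$g\times g$ grid. Assume $2\le g\le N$, and put
\[
k=g^2+4g,\qquad\kappa=20k^3,\qquad U(i,a)=3((i-1)N+a),\qquad M=6gN+6 .
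\]

\emph{The specimens.} Let $1\le i,j\le g$ and $1\le a,c\le N$. There is a
\emph{probe} $(i,j,a,c)$ whenever $i=j$ and $a=c$, or $i\ne j$ and $ac$ is an edge
of $H$. It has multiplicity $1$ and lies at $(U(i,a),U(j,c))$, perturbed by less
than $1/2$ in each coordinate to remove ties. For each $i$ and $a$, with
$U=U(i,a)$, there are four \emph{guards} with index $i$ and label $a$:
\[
\begin{array}{ll}
\text{south at }(U-1,\,-U),\qquad&\text{north at }(U+1,\,M-U),\\
\text{west at }(-U,\,U-1),&\text{east at }(M-U,\,U+1).
\end{array}
\]
The guards with the same direction and index form a \emph{class}, which is a
decreasing set. Number the classes $\gamma=1,\dots,4g$. Each guard in class
$\gamma$ has multiplicity $m_\gamma=N\kappa^\gamma$.

Call the following pairs \emph{linked}.
\begin{itemize}
\item A south and a north guard with the same index, or a west and an east guard
with the same index. They are concordant exactly when the label of the former is
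at most that of the latter.
\item A probe $(i,j,a,c)$ and a south or north guard with index $i$. They are
concordant exactly when the label is at most $a$ (south) or at least $a$ (north).
\item A probe $(i,j,a,c)$ and a west or east guard with index $j$. They are
concordant exactly when the label is at most $c$ (west) or at least $c$ (east).
\end{itemize}
The sign of any other pair containing a guard does not depend on the labels of its
guards. Write $\sigma_{\gamma\delta}$ for this sign between two different classes,
and $\sigma_{p\gamma}$ for the sign between a probe $p$ and a class. For linked
pairs, set these symbols to $+1$.

\emph{The objective.} Give a probe $p$ the reward
$-\sum_\gamma\sigma_{p\gamma}m_\gamma$. Give a guard of class $\gamma$ with label
$a$ the reward
\[
\tfrac12m_\gamma^2-m_\gamma\sum_{\delta\ne\gamma}\sigma_{\gamma\delta}m_\delta
\pm k^2a,
\]
with the plus sign for south and west and the minus sign for north and east. All
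rewards are integers. Write $\omega_s$ for the reward of specimen $s$, and put
$\Phi(S)=\sum_{s\in S}\omega_s+T(S)$.

Let $S$ consist of $k$ specimens, of which $1+q_\gamma$ belong to class $\gamma$,
and let $S_0$ be its set of probes. Let $V$ be the sum, over the discordant linked
pairs in $S$, of the product of the two multiplicities. Let $G$ be the sum of the
north and east labels in $S$ minus the sum of the south and west labels. Expanding
$\Phi$ gives
\begin{align*}
\Phi(S)=\Phi_0&-\frac12\sum_\gamma m_\gamma^2q_\gamma^2
+\sum_{\gamma<\delta}\sigma_{\gamma\delta}m_\gamma m_\delta q_\gamma q_\delta
+\sum_{p\in S_0}\sum_\gamma\sigma_{p\gamma}m_\gamma q_\gamma\\
&-2V-k^2G+T(S_0),
\end{align*}
where
$\Phi_0=\frac12\sum_\gamma m_\gamma^2
-\sum_{\gamma<\delta}\sigma_{\gamma\delta}m_\gamma m_\delta$.
Note that $\sum_\gamma|q_\gamma|\le2k$, that $|G|\le kN$ and that
$|T(S_0)|\le\binom k2$.

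Put $\theta_0=\Phi_0-\binom k2$. We claim that some set of $k$ specimens has
$\Phi(S)\ge\theta_0$ exactly when $H$ has a clique of size $g$. Given a clique
$a_1,\dots,a_g$, take the four guards with index $i$ and label $a_i$ for each $i$,
and all probes $(i,j,a_i,a_j)$. Then all $q_\gamma$, $V$ and $G$ vanish, so
$\Phi(S)\ge\theta_0$.

Conversely, suppose that $\Phi(S)\ge\theta_0$. If some $q_\gamma$ is nonzero, let
$m$ be the largest multiplicity of such a class. All other such classes have
multiplicity at most $m/\kappa$, and $m\ge N\kappa$. Therefore
\[
\Phi(S)-\theta_0\le-\frac{m^2}2+\frac{2k^2m^2}\kappa+2k^2m+k^3N+k^2
\le m^2\Bigl(-\frac12+\frac{6k^3}\kappa\Bigr)<0,
\]
a contradiction. So $S$ has one guard from every class and $g^2$ probes. If $V>0$,
then $V\ge N\kappa$ and $\Phi(S)-\theta_0\le-2N\kappa+k^3N+k^2<0$. So $V=0$, and
$G$ is a sum of $2g$ nonnegative differences of labels. If $G\ge1$, then
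$\Phi(S)-\theta_0\le-k^2+2\binom k2<0$.

Hence the south and north guards with index $i$ share a label $a_i$, and the west
and east guards with index $j$ share a label $c_j$. Since $V=0$, every probe in
$S$ has the form $(i,j,a_i,c_j)$. There are $g^2$ probes in $S$, so all of these
probes exist. Thus $a_i=c_i$ for all $i$, and $a_1,\dots,a_g$ is a clique. This
proves the claim.

\emph{Turning rewards into scores.} Let $\nu\ge5gN>k$ be the number of specimens
and let $m_s$ be the multiplicity of specimen $s$. Put
\[
\Gamma=|\theta_0|+\sum_s|\omega_s|+\Bigl(\sum_sm_s\Bigr)^2,\qquad\Lambda=3\Gamma .
\]
Then $|\Phi(S)|\le\Gamma$ for sets $S$ of every size. Let $L$ be a positive
multiple of $2N\kappa^{4g}$. Form $C$ by multiplying all multiplicities by $L$,
and give every observation of specimen $s$ the weight
$w=L(\omega_s+\Lambda)/m_s$. These weights and all scores in $C$ are even, and
$n_0<w\le4\Gamma L$. A set $S$ of $r$ specimens of $C$ satisfies
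\[
w(S)+T(S)=L^2(r\Lambda+\Phi(S)).
\]
In particular, $\theta=L^2(k\Lambda+\theta_0)$ is at most $w(C)+T(C)$. Apply
Proposition~\ref{prop:pad}, and let every added observation be a specimen of its
own.

For $k$ specimens of $C$ we have $w(S)+T(S)-\theta=L^2(\Phi(S)-\theta_0)$. This is
nonnegative if $\Phi(S)\ge\theta_0$ and at most $-4$ otherwise. If a set of $k$
specimens includes an added one, statement 3 of Proposition~\ref{prop:pad} gives
\[
w(S)+T(S)-\theta\le L^2(-\Lambda+2\Gamma)+\Oh(k\nu\Gamma L)
=-\Gamma L^2+\Oh(k\nu\Gamma L).
\]
This is at most $-2$ once $L$ exceeds a sufficiently large constant times $k\nu$,
and we take the least admissible $L$ of that size. By Equation~\ref{eq:gap}, the
removal problem has a solution exactly when $H$ has a clique of size $g$. The
parameter $k$ depends only on $g$. The number of observations and the running time
are at most $f(g)N^{\Oh(1)}$ for a computable $f$, as required. \qed

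\end{document}
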